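# QUADRATIC HADAMARD MEMORIES: THE RANGE OF COUPLING CONSTANTS FOR PERFECT RECALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dominant Label Selector (DLS) of Loos is a network of $N$ neurons with quadratic activation. It must extract the largest term from a linear combination of Hadamard vectors. For unsubtracted dynamics, external coupling and a piecewise linear output function, Loos proved perfect recall at the coupling constant $\mu=1/(4g^2N^2)$, for an unspecified large gain $g$. He asked for the range of $\mu$ in which the device works, and for a theorem covering $\mu$ of order one.

We determine the range up to a constant factor. In the same model, for $g\ge1$ and large $N$, recall is perfect if $1/(8g^2N^2)<\mu\le0.3/N^3$. It is not perfect if $\mu\le1/(8g^2N^2)$ or $\mu\ge22/N^3$. With other constants this holds for a class of sigmoids that includes the hyperbolic tangent. Any normalized Hadamard matrix may be used.

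We then fix arbitrary $\mu,g>0$, store $N$ random vectors, and let $N\to\infty$. With probability tending to one, every input is recalled whose nearest stored vector leads the others by a sufficiently large multiple of $N^{2/3}$. For the piecewise linear function, all but a vanishing fraction of the inputs are recalled. If the Hadamard vectors also form a group, the order $N^{2/3}$ cannot be lowered.

The sections and theorems, in short form, are as follows.

- INTRODUCTION
- EQUATIONS OF MOTION
- NEURON OUTPUT FUNCTIONS
- CAPTURE BY A HADAMARD CORNER
- PURIFICATION IN THE PROPORTIONAL REGION
  - Theorem 1: An explicit range of perfect recall, for the piecewise linear function.
- PURIFICATION WITH NONLINEAR OUTPUTS
  - Theorem 2: A margin condition that guarantees recall.
  - Theorem 3: A range of perfect recall, for every admissible sigmoid.
- SATURATION SPOILS RECALL
  - Theorem 4: For larger couplings, even a noiseless input can be misrecalled.
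  - Theorem 5: The range of perfect recall, for large $N$.
- RANDOM STORED VECTORS
  - Theorem 6: Recall at fixed coupling, and the margin $N^{2/3}$.
- CONCLUSION

## INTRODUCTION

An associative memory should return the stored vector nearest to its input. The Selective Reflexive Memory of Loos [1,2] does this in two stages. A linear stage labels each of $N$ stored vectors by a Hadamard vector, and adds the labels with the overlaps as weights. The DLS must then find the label of largest weight, from which the stored vector is recovered linearly. The DLS has graded neurons as in [3], and a cubic energy of the kind now called a dense associative memory [4].

The closest earlier result is Theorem 14 of [1], quoted in the abstract; we know of no later improvement. Its coupling constant is so small that raising the gain does not make the device fast. Loos found perfect recall numerically for random stored vectors with $N=16$, $g=50$ and $\mu=0.2$, and left open whether this persists for large $N$.

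Rigorous work on Hopfield and higher-order memories [5,6,7] concerns stability of the stored patterns, or retrieval from a state already near one of them. It does not apply here, because the DLS starts at the origin and may have $N-1$ nearly tied rivals to reject. Chaudhuri and Fiete [8] observed, for discrete networks storing Hamming codes, that energy descent can miss the nearest codeword.

We take from [1] the decoupling of the dynamics into Riccati equations in the proportional region, and the idea that the dominant component wins by blowing up first. Similar races occur in gradient flows for tensors [9,10]. The present paper adds estimates that survive saturation of the neurons, together with examples in which saturation reverses the race.

Greek indices name labels, and $a$ names neurons. The $a$-th unit vector is $\delta_a$. We write $\langle p\rangle=N^{-1}\sum_ap_a$ and $\|p\|^2=\langle p^2\rangle$. Products and functions of vectors are taken componentwise, while $p\cdot q$ is the ordinary scalar product. The notation $A\lesssim B$ means $A\le CB$ with an absolute constant. Differential inequalities for Lipschitz functions hold almost everywhere.

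## EQUATIONS OF MOTION

Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix of order $N\ge4$, normalized so that $h_{\alpha1}=1$. They are orthonormal for $\|\cdot\|$, and $\sum_\alpha h_\alpha=N\delta_1$. For stored vectors $q_\alpha$ and an input $x$, all in $\{-1,1\}^N$, put
$$c_\alpha=x\cdot q_\alpha,\qquad u=\sum_\alpha c_\alpha h_\alpha .$$
The index $\beta$ is *dominant* if the *margin* $\Gamma=c_\beta-\max_{\alpha\ne\beta}c_\alpha$ is positive. The numbers $c_\alpha+N$ are even and lie in $[0,2N]$, so in that case $\Gamma\ge2$.

The DLS of [1, Theorem 14] is
$$\dot v=-v+\sum_\alpha(h_\alpha\cdot y)^2h_\alpha+\mu(u+N^2\delta_1),\qquad y=\sigma(gv),\qquad v(0)=0,\tag{1}$$
with $\mu,g>0$. It *selects* $h_\beta$ by time $t_*$ if $g\,h_{\beta a}v_a(t)\ge1$ for all $a$ and all $t\ge t_*$. For the piecewise linear function $\sigma(w)=\max(-1,\min(1,w))$, this says exactly that $y(t)=h_\beta$.

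An input is *recalled* if it has a dominant label and that label is selected. Recall is *perfect* if, for every list of $N$ stored vectors, every input with a dominant index is recalled. As in [1], the list may contain repetitions.

Put $w=gv$, $\tau=gN^2t$ and $\varepsilon=1/(gN^2)$. A prime on a dynamical variable denotes $d/d\tau$. With $w=\sum\xi_\alpha h_\alpha$ and $y=\sum m_\alpha h_\alpha$, equation (1) becomes
$$\xi_\alpha'=-\varepsilon\xi_\alpha+m_\alpha^2+\mu(c_\alpha+N)/N^2 .\tag{2}$$
It follows that
$$\xi_\alpha\ge0,\qquad |w_a|\le w_1=\sum_\alpha\xi_\alpha .\tag{3}$$

## NEURON OUTPUT FUNCTIONS

We call $\sigma$ *admissible* if it is odd, nondecreasing, bounded by 1, concave on $[0,\infty)$, and $C^2$ on $(-1,1)$, with $\sigma'(0)=1$ and $|\sigma''(w)|\le2|w|$ on that interval. The piecewise linear function and $\tanh$ are admissible.

An admissible function is 1-Lipschitz, and $\sigma'(w)\ge1-w^2$ on $(-1,1)$. In particular $\sigma(2/5)>1/3$.

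Let $f$ be orthogonal to $h_\beta$, and write $\sigma(Xh_\beta+f)=\sum n_\alpha h_\alpha$. Componentwise we have $|\sigma(Xh_\beta+f)-\sigma(X)h_\beta|\le|f|$, so
$$(n_\beta-\sigma(X))^2+\sum_{\alpha\ne\beta}n_\alpha^2\le\|f\|^2 .\tag{4}$$

For $|X|\le1/2$ and every real $s$ we also have
$$|\sigma(X+s)-\sigma(X)-\sigma'(X)s|\le4s^2\big(|X|+\min(1,|s|)\big).\tag{5}$$
For $|s|<1/2$ this follows from Taylor's formula. For $|s|\ge1/2$ it holds because the left side is at most $|s|$.

## CAPTURE BY A HADAMARD CORNER

The last stage of selection does not need a nearly pure spectrum. It suffices that most neurons have a moderate signal of the right sign.

**Lemma 1:** Let $\sigma$ be admissible, $\varepsilon\le1/60$, and $\mu|u_a|\le N^2/30$ for $a\ne1$. Let $\beta$ be any index, and put $W=h_\beta w$. Suppose that at time $\tau_1$ we have $\sigma(W_a)\ge1/3$ for all but at most $N/200$ neurons. Then $h_\beta$ is selected by the scaled time
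$$\tau_1+60\max_a(1-W_a(\tau_1))_+\le121\tau_1+60 .$$
Moreover, $\liminf_{t\to\infty}h_{\beta a}y_a\ge\sigma(gN^2/30)$ for all $a$.

**Proof:** Call a neuron good if it satisfies the inequality at $\tau_1$. Consider a time at which all good neurons still satisfy it. Let $Y_a=\sigma(W_a)$ for good neurons, and $Y_a=1$ for the rest. Since $1/3\le Y\le1$, we have $Y^2\le\frac43Y-\frac13$, and hence
$$2\langle Y\rangle^2-\langle Y^2\rangle\ge2\big(\langle Y\rangle-\tfrac13\big)^2+\tfrac19 .$$
Also $m_\beta\ge\langle Y\rangle-1/100$ and $\langle y^2\rangle\le\langle Y^2\rangle$. Therefore
$$m_\beta^2-\sum_{\alpha\ne\beta}m_\alpha^2=2m_\beta^2-\langle y^2\rangle\ge\tfrac19-\tfrac1{25}>\tfrac1{15}.$$
The external term contributes at least $-1/30$ to $W_a'$; for $a=1$ its contribution is nonnegative. Thus every neuron obeys
$$W_a'\ge-\varepsilon W_a+1/30 .$$
The right side is at least $1/60$ when $W_a\le1$. So good neurons stay good, and the inequality holds for all $\tau\ge\tau_1$. This gives the first time bound and the limit. The second time bound follows from $W_a(\tau)\ge-2\tau$, which holds because $\sum m_\alpha^2\le1$. ∎

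## PURIFICATION IN THE PROPORTIONAL REGION

For the piecewise linear function, (3) shows that $m_\alpha=\xi_\alpha$ as long as $w_1\le1$. The equations (2) then have the form $\xi'=\xi^2-\varepsilon\xi+b$. For $b>\varepsilon^2/4$, the solution starting at zero blows up at time
$$T(b)=\int_0^\infty\frac{dz}{z^2-\varepsilon z+b}\le\frac{\pi}{\sqrt{b-\varepsilon^2/4}} .$$
The gaps between these times are measured by
$$D=\pi/\sqrt{32\mu N^3}.\tag{6}$$

**Theorem 1:** For the piecewise linear output function, recall is perfect if
$$\frac1{8g^2N^2}<\mu\le\frac1{30N^3}.$$
The dominant label is then selected by the time
$$t_*=\pi\big(g^2N^2\mu(c_\beta+N)-\tfrac14\big)^{-1/2}+\frac{40}{gN^2}.$$
If $N$ exceeds an absolute constant, recall remains perfect with the upper limit raised to $0.3/N^3$.

**Proof:** Put $b_\alpha=\mu(c_\alpha+N)/N^2$ and $b=b_\beta\le2\mu/N$. Each $b_\alpha$ is an integer multiple of $2\mu/N^2$, and $2\mu/N^2>\varepsilon^2/4$. The conditions of Lemma 1 on $\varepsilon$ and $u$ hold, since $\varepsilon<\sqrt{8\mu}/N$ and $|u_a|\le N^2$.

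There is a first time $\tau_1<T(b)$ with $w_1=1$. Let $\alpha\ne\beta$. If $b_\alpha=0$, then $\xi_\alpha(\tau_1)=0$. Otherwise
$$\int_{\xi_\alpha(\tau_1)}^\infty\frac{dz}{z^2-\varepsilon z+b_\alpha}\ge T(b_\alpha)-T(b)\ge(b-b_\alpha)\int_0^\infty\frac{dz}{(z^2+b)^2}=\frac{\pi(b-b_\alpha)}{4b^{3/2}}\ge DN .$$
The first integrand is at most $(z-\varepsilon/2)^{-2}$, so $\xi_\alpha(\tau_1)\le\varepsilon/2+1/(DN)$. Since $N\varepsilon/2<\sqrt{2\mu}\le1/(DN)$, we get
$$S:=\sum_{\alpha\ne\beta}\xi_\alpha(\tau_1)\le1/D .$$

If $\mu N^3\le1/30$, then $S\le1/3$. Hence $h_{\beta a}w_a\ge\xi_\beta-S=1-2S\ge1/3$ for all $a$, and Lemma 1 gives selection by time $\tau_1+40$.

If $\mu N^3\le0.3$, then $S\le0.99$. Put $X=\xi_\beta$ and $F=\|w-Xh_\beta\|$. At $\tau_1$ we have $X\ge0.01$ and $F^2\lesssim1/N$. By (2) and (4), $F'\le F^2+2\mu$, so $F=o(1)$ during the next 200 time units. Also $X'\ge(X-F)^2-\varepsilon$ while $F\le X\le1/2$. For large $N$, we therefore have $X\ge1/2$ at some time in this period. At that time $h_{\beta a}w_a\ge1/3$ for all but $o(N)$ neurons, and Lemma 1 applies. ∎

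The coupling of Loos lies in this range whenever $g\ge\sqrt{7.5N}$, so Theorem 1 contains his theorem with an explicit gain. The upper limit does not depend on $g$. At $\mu=1/(30N^3)$, inputs with $c_\beta\ge0$ are recalled in time $O(1/g)$ as $g\to\infty$.

## PURIFICATION WITH NONLINEAR OUTPUTS

For a curved sigmoid the equations do not decouple. At strong coupling some neurons also saturate long before the race is decided. The next theorem allows for both effects. Its case $\chi=0$ is suited to weak coupling, and its case $\chi=1$ to strong coupling.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $\sigma$ be admissible, and let $\beta$ be dominant with margin $\Gamma$. Choose $\chi\in\{0,1\}$, and put $e_\alpha=c_\alpha+(1-\chi)N$ and $E=e_\beta$. Suppose that $\mu E\ge1/(2g^2N^2)$, that $\mu|u_a|\le N^2/30$ for $a\ne1$, and that
$$\min(\Gamma,E)\ge C\left(\frac{\sqrt\mu}{N\sqrt E}\sum_\alpha e_\alpha^2+\chi\sqrt{\frac E\mu}\right).\tag{7}$$
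Then $h_\beta$ is selected in time $t_*\lesssim1/(gN\sqrt{\mu E})$.

**Proof:** Put
$$b_\alpha=\frac{\mu e_\alpha}{N^2},\qquad b=b_\beta,\qquad d=\frac{\min(\Gamma,E)}{4E},\qquad\Delta=\frac d{\sqrt b},\qquad K=\frac{\sum b_\alpha^2}{b^2}+\frac{2\chi}{Nb},$$
and $\eta=8/C$. The hypotheses give
$$\varepsilon^2\le2b,\qquad d\le\tfrac14,\qquad b_\alpha\le(1-4d)b\ \ (\alpha\ne\beta),\qquad1\le K\le\eta\Delta .\tag{8}$$
We take $\eta$ small. The implied constants below do not depend on it.

*Step 1: removal of the common drive.* If $\chi=0$, put $\zeta=\nu=0$. If $\chi=1$, define them by
$$\zeta'=-\varepsilon\zeta+\nu^2+\mu/N,\qquad\zeta(0)=0,\qquad\nu=\big(\sigma(w_1)-\sigma(w_1-N\zeta)\big)/N .$$
In both cases $\zeta\ge0$ and $0\le\nu\le2\chi/N\le Kb$.

Put $z_\alpha=\xi_\alpha-\zeta$ and $\tilde w=\sum z_\alpha h_\alpha=w-N\zeta\delta_1$, and write $\sigma(\tilde w)=\sum n_\alpha h_\alpha$. Then $m_\alpha=n_\alpha+\nu$, and
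$$z_\alpha'=-\varepsilon z_\alpha+n_\alpha^2+2\nu n_\alpha+b_\alpha .\tag{9}$$
Write $X=z_\beta$, $f=\tilde w-Xh_\beta$, $F=\|f\|$, and
$$\omega=\nu+4\big\langle f^2(|X|+\min(1,|f|))\big\rangle .$$
While $|X|\le1/2$, inequality (5) gives
$$|n_\beta+\nu-\sigma(X)|\le\omega,\qquad|n_\alpha+\nu-\sigma'(X)z_\alpha|\le\omega\quad(\alpha\ne\beta).\tag{10}$$

*Step 2: an envelope for the rivals.* Define $Z$ by
$$Z'=-\varepsilon Z+(Z+\omega)^2+(1-d)b,\qquad Z(0)=0 .$$
Let $\tau_1$ be the first time at which one of the following holds:
$$|X|=\tfrac12,\qquad KZ=\sqrt\eta,\qquad Z=|X|+\sqrt b .\tag{11}$$
We work on $[0,\tau_1]$. By (8), $Z'\ge Z^2-\sqrt{2b}\,Z+\frac34b\ge(Z^2+b)/8$. Hence $Z$ increases, and
$$\tau_1\le4\pi/\sqrt b,\qquad\int_0^\tau(Z^2+b)\le8Z(\tau).\tag{12}$$

If $z_\alpha=Z$ for some $\alpha\ne\beta$, then $z_\alpha'<Z'$ by (8)–(10). So $z_\alpha\le Z$ throughout.

Multiply (9) by $z_\alpha$, sum over $\alpha\ne\beta$, and use (4). This gives
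$$F'\le(-\varepsilon+Z+2\nu)F+\sqrt K\,b .$$
On the other hand, $Z'\ge(-\varepsilon+Z+2\nu)Z+\frac34b$. By comparison,
$$F\le\tfrac43\sqrt K\,Z .\tag{13}$$

*Step 3: the size of $\omega$.* Split $f=f_0+f_1$, where
$$f_0=\varepsilon^{-1}(1-e^{-\varepsilon\tau})\sum_{\alpha\ne\beta}b_\alpha h_\alpha .$$
By (12), $\|f_0\|^2\lesssim Kb$. The other part satisfies
$$f_1'=-\varepsilon f_1+\sum_{\alpha\ne\beta}n_\alpha^2h_\alpha+2\nu\big(\sigma(\tilde w)-n_\beta h_\beta\big).$$
Each component of the forcing has magnitude at most $F^2+4\nu\lesssim K(Z^2+b)$. By (12), $|f_1|\lesssim KZ$ componentwise.

Distinguishing $|f_0|\ge|f_1|$ from $|f_0|<|f_1|$ shows that $f^2\min(1,|f|)\le4f_0^2+2|f_1|f^2$. With (13), (8) and (11) we obtain
$$\omega\lesssim Kb+K|X|Z^2+K^2Z^3\lesssim\sqrt\eta\,(Z+\sqrt b).\tag{14}$$

*Step 4: the lead of the dominant component.* Let $p(z)=z^2-\varepsilon z+b$, so that $p(z)\ge(z^2+b)/4$. Use (9), (10) and $\sigma(X)^2\ge X^2-\frac23X^4$. For small $\eta$ they give
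$$X'\ge p(X)-\tfrac23X^4-2|X|\omega-\omega^2\ge(X^2+b)/13 .$$
The last step uses (14) and $Z+\sqrt b\le2(|X|+\sqrt b)$. Thus $X\ge0$ and $\int_0^\tau X^2\lesssim1$.

Measure the lead by $\Lambda=\int_Z^Xdz/p(z)$. Then
$$\Lambda'=\frac{X'}{p(X)}-\frac{Z'}{p(Z)}\ge\frac{d\,b}{p(Z)}-O\!\left(X^2+\frac{\omega}{Z+\sqrt b}\right).$$
By the first bound in (14), the error is $O(K\sqrt b+X^2+K^2Z^2)$. By (12) and $KZ\le1$, its integral is $O(K)$.

For small $\eta$ we have $Z'\le2(Z^2+b)$. So $Z$ needs at least time $1/(4\sqrt b)$ to cross $[0,\sqrt b]$, and on that interval $p\le2b$. Whenever $Z\ge\sqrt b$, it follows that
$$\Lambda\ge\Delta/8-O(K)\ge\Delta/10 .$$
At such times $Z<X$, and $\Lambda\le4/Z$ gives $Z\le40/\Delta$. When $Z<\sqrt b=d/\Delta$, we have $Z<X+\sqrt b$ and $Z\le40/\Delta$ directly.

Hence $Z<X+\sqrt b$ and $KZ\le40\eta<\sqrt\eta$ throughout. The only alternative left in (11) is $X(\tau_1)=1/2$.

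*Step 5: capture.* By (13), $F^2\le2\eta$ at $\tau_1$. So $h_{\beta a}\tilde w_a\ge2/5$ for all but $200\eta N$ neurons. The same holds for $w$, since $w-\tilde w=N\zeta\delta_1$ with $\zeta\ge0$. Also $\varepsilon\le\sqrt{2b}\le\eta$ by (8). Lemma 1 now gives selection in scaled time $O(b^{-1/2})$, which is the stated bound. ∎

Take $\chi=0$. Then $2\le\Gamma\le E\le2N$ and $\sum e_\alpha^2\le NE^2$. Condition (7) therefore holds for all inputs with a dominant index as soon as $C\sqrt\mu\,(2N)^{3/2}\le2$. Hence we have

**Theorem 3:** There is an absolute constant $c>0$ such that, for every admissible output function, recall is perfect if $1/(4g^2N^2)\le\mu\le c/N^3$.

## SATURATION SPOILS RECALL

Many labels that agree at one neuron can saturate that neuron together. This slows all of them, including the dominant label if it is among them. A single rival with the opposite sign at that neuron is not slowed.

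Let $L_\pm=\{\alpha:h_{\alpha2}=\pm1\}$. Orthogonality of the columns gives $|L_\pm|=N/2$ and $\sum_{L_\pm}h_\alpha=\frac N2(\delta_1\pm\delta_2)$. Choose $\beta\in L_+$ and $\gamma\in L_-$, and take
$$c_\beta=N,\qquad c_\alpha=N-2\ \text{ on }(L_+\setminus\{\beta\})\cup\{\gamma\},\qquad c_\alpha=2-N\ \text{ otherwise}.\tag{15}$$
For $N\ge8$ these overlaps are realized by distinct stored vectors. Take $q_\beta=x$, and obtain the others by changing one coordinate of $x$ or of $-x$.

**Theorem 4:** Let the overlaps be (15). Assume one of the following:

(a) $\sigma$ is admissible, $N\ge8$, and $\mu>4N/(N-4)^2$.

(b) $\sigma$ is admissible, $N\ge2^{11}$, $\mu\ge10^6/N^3$, and $\mu>1/(8g^2N^2)$.

(c) $\sigma$ is piecewise linear, $N$ exceeds an absolute constant, $\mu\ge22/N^3$, and $\mu>1/(8g^2N^2)$.

Then, for all large $t$, at least $N/2-1$ components of $y$ have the sign opposite to $h_\beta$.

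**Proof:** Put $b=2\mu/N$. Consider states in which $\xi_\alpha$ is a constant $p_\pm$ on $L_\pm$, apart from an excess $X$ at $\beta$ and an excess $Z$ at $\gamma$. For $a\ge3$ we have $w_a=Xh_{\beta a}+Zh_{\gamma a}$, and so $y_a=\bar Xh_{\beta a}+\bar Zh_{\gamma a}$, where
$$\bar X=\tfrac12\big(\sigma(Z+X)-\sigma(Z-X)\big),\qquad\bar Z=\tfrac12\big(\sigma(Z+X)+\sigma(Z-X)\big).$$
Thus $m_\alpha$ has the same form as $\xi_\alpha$, with excesses $\bar X$ and $\bar Z$. The trajectory therefore stays among these states.

The mean of $m_\alpha$ over $L_\pm$ is $M_\pm=(y_1\pm y_2)/N$. The mean of $\xi_\alpha$ over $L_+$ is $S=(w_1+w_2)/N$. By (3), $M_-\ge0$ and $0\le M_+\le\min(S,2/N)$. Equation (2) gives
$$\begin{aligned}X'&=-\varepsilon X+(1-4/N)\bar X^2+2M_+\bar X+b/N,\\Z'&=-\varepsilon Z+(1-4/N)\bar Z^2+2M_-\bar Z+(1-2/N)b,\\S'&\le-\varepsilon S+M_+^2+2\bar X^2/N+b .\end{aligned}\tag{16}$$
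For $\tau>0$ both $X$ and $Z$ are positive, with $0\le\bar X\le X$ and $\bar Z\ge0$. It suffices to show that $Z\ge2X$ for all large $\tau$, since then $y_a$ has the sign of $h_{\gamma a}$ for every $a\ge3$.

On the line $Z=2X$, concavity gives $\sigma(3X)\le3\sigma(X)$, that is, $\bar Z\ge2\bar X$. On this line, therefore,
$$N(Z-2X)'\ge(N-4)(\bar Z^2/2+b)-4\bar Z .\tag{17}$$

*Case (a).* Here $(N-4)\sqrt{2b}>4$. So the right side of (17) is always positive, and $Z\ge2X$ at all times.

*An invariant region for (b) and (c).* Now $N\ge2^{11}$ and $\varepsilon^2<4b/N$. Put $V=Z^2+b$, so that $\varepsilon Z\le V/\sqrt N$. If $2X\le Z\le9/N$, then $\bar Z\ge Z(1-(13.5/N)^2)$, and
$$Z'\ge-\varepsilon Z+(1-5/N)V\ge0.97\,V .\tag{18}$$
Along the line $Z=2X$, the quantity $\bar Z$ is nondecreasing, and it exceeds $8/(N-4)$ at $Z=9/N$. By (17) and (18), the region
$$\Omega=\{Z\ge9/N,\ Z\ge2X\}$$
is forward invariant. It remains to show that the trajectory enters $\Omega$.

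*Case (b).* Put $U=X+(S-Z)_+$ and $\psi=U/V$. For small $\tau>0$ we have $2X<Z$. Follow the trajectory until $Z=9/N$, or $2X=Z$, or $\psi=N/25$. During this period (18) gives
$$\tau\le1.62/\sqrt b\le N^2/800,\qquad b\tau\le\int_0^\tau V\le Z/0.97 .$$
From (16) and (18),
$$U'\le(-\varepsilon+U+2Z)U+7V/N,\qquad V'/V\ge2(1-5/N)Z-2\varepsilon .$$
Hence
$$\psi'\le(\varepsilon+U+10Z/N)\psi+7/N .$$
The three terms of the coefficient have integrals at most $0.08$, $0.38$ and $0.12$. Their sum is less than $\ln2$, so $\psi\le14\tau/N<N/50$. It follows that
$$X\le\psi Z^2+\psi b\le\tfrac9{50}Z+\tfrac{14}{0.97N}Z<Z/2 .$$
The period therefore ends with $Z=9/N$, in $\Omega$.

*Case (c).* By (b) we may assume $22\le\mu N^3\le10^6$. Then $b$ has order $N^{-4}$, and the number $D$ of (6) is less than $0.1185$. The estimates below are uniform as $N\to\infty$.

Put $b_1=(1-1/N)b$. Since $\varepsilon z\le(z^2+b)/\sqrt N$, the integral used in Theorem 1 gives $T(b_1)-T(b)=(D+o(1))N$.

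Let $\theta=0.501$ and $\tau_0=T(b_1)-\theta N$. At $\tau_0$ the solutions of the decoupled equations satisfy
$$Np_+=N\xi_\gamma=\frac1\theta+o(1),\qquad N\xi_\beta=\frac1{\theta-D}+o(1),\qquad Np_-=o(1).$$
The first two follow from the times remaining to blow-up. The last follows from $p_-'\le p_-^2+b/N$ and $\tau_0\le2/\sqrt b$. These solutions increase, and the sum of all $N$ of them at $\tau_0$ is $1/(2\theta)+o(1)<1$. So they form the true trajectory up to $\tau_0$, and at that time
$$NZ=\frac1\theta+o(1),\qquad NX=\frac D{\theta(\theta-D)}+o(1).$$

In the time $s=(\tau-\tau_0)/N$, equation (16) gives
$$\frac{d(NX)}{ds}\le(NX)^2+4NX+o(1).$$
The limiting equation blows up at $s=\frac14\ln\big(1+4\theta(\theta-D)/D\big)>0.502$. Hence $NX\le C_1$ on $0\le s\le\theta$, for an absolute constant $C_1$.

On this interval, as long as $NZ\le9+2C_1$, we have $d(NZ)/ds\ge(NZ)^2-o(1)$. The limiting solution $1/(\theta-s)$ blows up at $s=\theta$. So $NZ$ reaches $9+2C_1$ before then, and the trajectory is in $\Omega$. ∎

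For example, the value $\mu=0.2$ used in [1] fails to give perfect recall for every $N\ge32$ and every gain.

The lower limit is the escape condition of [1, Eq. (260)]. Suppose $\mu\le1/(8g^2N^2)$, and take $c_\beta=2-N$ with all other overlaps $-N$. Then $w=Xh_\beta$ and $X'\le(X-\varepsilon/2)^2$. So $X\le\varepsilon/2$, and for $g\ge1$ no label is selected. Together with Theorems 1, 3 and 4, this proves

**Theorem 5:** Let $g\ge1$, and let $N$ exceed an absolute constant. For the piecewise linear output function, recall is perfect if
$$\frac1{8g^2N^2}<\mu\le\frac{0.3}{N^3},$$
and only if
$$\frac1{8g^2N^2}<\mu<\frac{22}{N^3}.$$
For any admissible output function, recall is perfect if $1/(4g^2N^2)\le\mu\le c/N^3$, and only if $1/(8g^2N^2)<\mu<10^6/N^3$.

## RANDOM STORED VECTORS

In this section $\mu$ and $g$ are fixed, and $N\to\infty$. "With high probability" means with probability tending to one. The probability facts B1–B3 are stated in Appendix B.

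We need a purification estimate with variable damping. It is proved in Appendix A.

**Lemma 2:** Let $b>b_1\ge0$ and $\kappa_0\ge0$, and let $\kappa(\tau)\le\kappa_0$ be continuous. Suppose that $X'=X^2+\kappa X+b$ and $Z'=Z^2+\kappa Z+b_1$, with $X(0)=Z(0)=0$. As long as $X$ is finite,
$$0\le Z\le2(\sqrt b+\kappa_0)\frac{b_1}{b-b_1}.$$

A *block system* is a partition of the labels into blocks of size $J$, together with a set $A$ of $N/J$ neurons. For $a\in A$, the column $h_{\alpha a}$ must be constant on each block. For $a\notin A$, it must sum to zero on each block.

One example is the single block, with $A=\{1\}$. If the Hadamard vectors form a group under componentwise multiplication, as in [1], the cosets of any subgroup give another. In that case the columns are the characters of the group, and $A$ consists of those that are trivial on the subgroup.

The next lemma shows that the DLS can ignore a shift of the overlaps that is constant on blocks.

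**Lemma 3:** Let $\sigma$ be piecewise linear. Let the overlaps be random, with a law invariant under permutations within the blocks of a block system. Let $c^0_\alpha$ be deterministic and constant on blocks, and put $b_\alpha=\mu(c_\alpha-c^0_\alpha)/N^2$.

Suppose that, with high probability, these numbers have a unique maximum $b=b_\gamma>0$. Put $r_\alpha=b_\alpha/b$ and $s_\alpha=|r_\alpha|/(1-(r_\alpha)_+)$ for $\alpha\ne\gamma$, and $s_\gamma=0$. Suppose also that, with high probability:

(i) $|r_\alpha|\le1/20$ outside the block of $\gamma$;

(ii) the mean of $s_\alpha^2$ over a block is $o(1)$, uniformly in the block;

(iii) $1/J=o(\sqrt b)$ and $b\le N^{-5/4}$;

(iv) $\sum c_\alpha^2\le9N^2$.

Then $h_\gamma$ is selected with high probability.

**Proof:** Consider the auxiliary dynamics in which $y_a=\sigma(w_a)$ for $a\in A$, and $y_a=w_a$ otherwise. On a block $B$ it has $m_\alpha=\xi_\alpha-\rho_B$, where
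$$\rho_B=N^{-1}\sum_{a\in A}h_{\alpha a}\big(w_a-\sigma(w_a)\big).$$
This depends only on the block sums of $\xi$. So the auxiliary dynamics commutes with permutations within blocks. Also the block mean $\bar m_B=N^{-1}\sum_{a\in A}h_{\alpha a}y_a$ has magnitude at most $1/J$.

Define $\zeta_B$ by
$$\zeta_B'=-\varepsilon\zeta_B+(\zeta_B-\rho_B)^2+\mu(c^0_B+N)/N^2,\qquad\zeta_B(0)=0,$$
and put $z_\alpha=\xi_\alpha-\zeta_B$ for $\alpha\in B$. With $\bar z_B$ the block mean of $z$,
$$z_\alpha'=z_\alpha^2+\kappa_Bz_\alpha+b_\alpha,\qquad\kappa_B=2(\bar m_B-\bar z_B)-\varepsilon .\tag{19}$$

Assume (i)–(iv). Let $\tau_1$ be the first time at which $z_\gamma=1/2$ or some $|\kappa_B|=\sqrt b/2$. Until then $z_\gamma'\ge\frac34(z_\gamma^2+b)$, so $\tau_1\le2.1/\sqrt b\le N$. We claim that on $[0,\tau_1]$
$$|z_\alpha|\le8s_\alpha\sqrt b\qquad(\alpha\ne\gamma).\tag{20}$$
If $r_\alpha\ge0$ and $\alpha$ is in the block of $\gamma$, this follows from Lemma 2. In the other cases we use
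$$|z_\alpha|'\le\sqrt b\,|z_\alpha|+|r_\alpha|b,$$
which integrates to $|z_\alpha|\le8|r_\alpha|\sqrt b$. For $r_\alpha<0$ this inequality holds because $z_\alpha\le0$. For $0\le r_\alpha\le1/20$ it holds while $z_\alpha\le\sqrt b/2$, and the resulting bound keeps $z_\alpha$ below that level. This proves (20).

By (ii), (iii) and (20),
$$|\kappa_B|\le3/J+o(\sqrt b)+\varepsilon=o(\sqrt b).$$
Hence $z_\gamma(\tau_1)=1/2$. Put $f=\sum_{\alpha\ne\gamma}z_\alpha h_\alpha$. For large $N$, (19) and (20) give
$$\|f\|^2\le N^{-1/4},\qquad|f_a'|\le\sum_{\alpha\ne\gamma}|z_\alpha'|=o(1).$$

We now show that no neuron outside $A$ saturates, using the standard symmetrization by random swaps. Fix $a\notin A$ and an integer time $\tau\le N$. Within each block, pair the labels having $h_{\alpha a}=1$ with those having $h_{\alpha a}=-1$. Swap the two overlaps of each pair independently, with probability $1/2$. This preserves the law of the overlaps, the conditions (i)–(iv), and $\tau_1$.

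Condition on the overlaps before swapping, and suppose that $\tau\le\tau_1$. Then $f_a(\tau)$ is a sum with independent random signs, whose squared coefficients total at most $2N^{-1/4}$. By B1, its magnitude exceeds $1/20$ with probability at most $2\exp(-N^{1/4}/1600)$.

Take a union bound over $a$ and $\tau$, and use the bound on $f_a'$. With high probability, $|f_a|\le1/10$ on $[0,\tau_1]$ for all $a\notin A$.

For these neurons $w_a=z_\gamma h_{\gamma a}+f_a$, so $|w_a|<1$. The auxiliary trajectory is therefore the true one up to $\tau_1$. At $\tau_1$ we have $h_{\gamma a}w_a\ge2/5$ outside $A$, and $|A|=o(N)$. By (iv), $|u_a|\le3N^{3/2}$. Lemma 1 applies. ∎

**Theorem 6:** Fix $\mu,g>0$, and let the stored vectors be independent and uniform in $\{-1,1\}^N$. There are constants $C_\mu$ and $C_\mu'$, depending only on $\mu$, such that each of the following holds with high probability.

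(a) For any admissible $\sigma$, every input with $c_\beta>0$ and $\min(\Gamma,c_\beta)\sqrt{c_\beta}\ge C_\mu N$ is recalled, in time $O(1/(gN\sqrt{\mu c_\beta}))$. This includes every input with $\Gamma\ge C'_\mu N^{2/3}$.

(b) For the piecewise linear $\sigma$, a fraction $1-o(1)$ of the $2^N$ inputs is recalled.

(c) Let $\sigma$ be piecewise linear, let the Hadamard vectors form a group, and let $\Gamma_N=o(N^{2/3})$ be given. Then some input has a dominant index with margin at least $\Gamma_N$, and yet a different label is selected.

**Proof:** By B3, with high probability $\sum c_\alpha^2\le9N^2$ for all inputs at once. This gives (iv), and also $|u_a|\le3N^{3/2}$.

*Part (a).* Apply Theorem 2 with $\chi=1$ and $C_\mu=C(9\sqrt\mu+1/\sqrt\mu)$, using $c_\beta\le N$. The second largest overlap is at least $-3N/\sqrt{N-1}$. So $\Gamma\ge C'_\mu N^{2/3}$ implies $c_\beta\ge\Gamma/2$ for large $N$, and $C_\mu'=2C_\mu^{2/3}$ suffices.

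*Part (b).* Fix $x$. The $c_\alpha$ are independent sums of $N$ random signs. Put $\lambda=\sqrt{1.98N\ln N}$. By B1 and B2,
$$N^{-0.99-o(1)}\le P(c_\alpha\ge\lambda)\le N^{-0.99},\qquad P(c_\alpha=j)\le N^{-1.49}\quad(j\ge\lambda).$$
With high probability, at least two overlaps reach $\lambda$ and none exceeds $2\sqrt{N\ln N}$. The expected number of pairs of overlaps that reach $\lambda$ and differ by at most $N^{0.47}$ is $O(N^{-0.01})$. So the margin exceeds $N^{0.47}$ with high probability. By B1 and Markov's inequality, with high probability at most $N^{0.8}$ overlaps exceed $\lambda/2$.

Apply Lemma 3 with one block and $c^0=0$. Overlaps above $\lambda/2$ have $s_\alpha\le N^{0.04}$, and the others have $s_\alpha\le2|c_\alpha|/\lambda$. The mean of $s_\alpha^2$ is thus at most $N^{-0.12}+36N/\lambda^2=o(1)$. Condition (i) is void, and (iii) holds because $b$ has order $N^{-3/2}\sqrt{\ln N}$.

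So $x$ is recalled with high probability. This probability does not depend on $x$, and Markov's inequality gives (b).

*Part (c).* Let $\ell\to\infty$ so slowly that $\ell\le\ln N$ and $N^{2/3}\ell^{-3}\ge2\Gamma_N$. Take a subgroup $L$ of labels whose size satisfies $N^{2/3}\ell^2\le J<2N^{2/3}\ell^2$. Choose $\beta\in L$ and $\gamma\notin L$ uniformly, independently of each other and of the stored vectors. Put
$$n_1=\lceil N^{2/3}\ell^{-3}\rceil,\qquad n_2=\lceil N^{2/3}\ell^{-2}\rceil .$$
Let $x$ agree with $q_\beta$ on the first $n_1$ coordinates, and with $q_\gamma$ on the next $n_2$. On each remaining coordinate $i$, let $x_i$ be the sign of $\Sigma_i=\sum_{\alpha\in L}q_{\alpha i}$, with zero counted as positive. The law of the overlaps is invariant under permutations within the cosets of $L$.

Given $\beta$ and $\gamma$, each $c_\alpha$ is a sum of $N$ independent signs. By B1, with high probability and for all $\alpha$,
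$$c_\alpha=M\,1_{\alpha\in L}+n_11_{\alpha=\beta}+n_21_{\alpha=\gamma}+O(\sqrt{N\ln N}).$$
Here $M=(N-n_1-n_2)\,\mathbb E|\Sigma_i|/J$. By the central limit theorem, $M$ has order $N/\sqrt J$, that is, $N^{2/3}/\ell$. Since $n_2=o(M)$, the index $\beta$ is dominant, with margin $(1+o(1))n_1\ge\Gamma_N$.

Apply Lemma 3 to the cosets of $L$, with $c^0_\alpha=M\,1_{\alpha\in L}$. The largest $b_\alpha$ is now $b_\gamma$, of order $N^{-4/3}\ell^{-2}$. All other labels have $r_\alpha=O(1/\ell)$, and $J\sqrt b$ has order $\ell$. So (i)–(iv) hold, and the DLS selects $h_\gamma$. ∎

## CONCLUSION

Theorem 5 determines, up to a constant factor, the range that Loos asked for. For the piecewise linear function and large $N$, the lower end is exact, and the upper end lies between $0.3/N^3$ and $22/N^3$ once $g^2>N/2$. The coupling of Loos gives perfect recall for $g\ge\sqrt{7.5N}$, and for large $N$ it does not if $g\le\sqrt{N/88}$.

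At a fixed coupling, the perfect recall seen at $N=16$ does not persist in large dimension, even for random stored vectors. In the setting of [1], Theorem 6 shows what remains: almost every input is recalled, and the margin needed for a guarantee on all inputs has order $N^{2/3}$.

We have not found the exact constant at the upper end. Parts (b) and (c) of Theorem 6 are proved only for the piecewise linear function. The subtracted dynamics, the clamping of the first neuron and the initial value coupling of [1] have not been treated.

## APPENDIX A

We prove Lemma 2. If $b_1=0$, then $Z=0$. Otherwise $0<Z<X$ for $\tau>0$. Put
$$r=\frac{b_1}b,\qquad\theta=\frac{1-r}{1+r},\qquad\Psi=\frac{1-\theta}Z-\frac1X .$$
Then $(1-\theta)/r=1+\theta$, so $\Psi\sim\theta/(b\tau)\to+\infty$ as $\tau\to0$. Differentiation gives
$$\Psi'=\theta-\kappa\Psi+b\left(\frac1{X^2}-\frac{(\Psi+1/X)^2}{1+\theta}\right)\ge\theta-\kappa\Psi-\frac{b\Psi^2}\theta .$$
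Here we used $(\Psi+1/X)^2\le(1+\theta)/X^2+(1+1/\theta)\Psi^2$.

The right side is positive for $0<\Psi<\theta/(\sqrt b+\kappa_0)$. So $\Psi$ never falls below $\theta/(\sqrt b+\kappa_0)$. Hence
$$Z\le\frac{1-\theta}{\Psi}\le\frac{2r}{1-r}(\sqrt b+\kappa_0).\qquad∎$$

## APPENDIX B

The following published results are used.

**B1** (Hoeffding [11]). If $\Sigma$ is a sum of independent variables with values in $[-a_j,a_j]$, then for $s>0$
$$P(\Sigma-\mathbb E\Sigma\ge s)\le\exp\Big(-s^2\big/\big(2\textstyle\sum a_j^2\big)\Big).$$
The same bound holds for the lower tail.

**B2** (de Moivre–Laplace [12, Ch. VII]). If $\Sigma$ is a sum of $N$ independent uniform signs, then
$$P(\Sigma=j)=(1+o(1))\sqrt{2/(\pi N)}\,e^{-j^2/(2N)},$$
uniformly for $|j|\le N^{0.6}$ with $j\equiv N\pmod2$. Over all $j$ of this parity, the probabilities are nonincreasing in $|j|$.

**B3** (Yin, Bai and Krishnaiah [13]). The operator norm of an $N\times N$ matrix of independent uniform signs, divided by $\sqrt N$, tends to 2 in probability.

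## REFERENCES

[1] H. G. Loos, *Quadratic Hadamard Memories II*, Technical Report 2, Laguna Research Laboratory, 1990. DTIC ADA229178.

[2] H. G. Loos, Reflexive associative memories, *Neural Information Processing Systems*, 1987.

[3] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984), 3088–3092.

[4] D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, *Advances in Neural Information Processing Systems* 29 (2016).

[5] J. Komlós and R. Paturi, Convergence results in an associative memory model, *Neural Networks* 1 (1988), 239–250.

[6] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, *Neural Networks* 1 (1988), 223–238.

[7] M. Gaikwad, Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness, arXiv:2604.12811.

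[8] R. Chaudhuri and I. Fiete, Associative content-addressable networks with exponentially many robust stable states, arXiv:1704.02019.

[9] R. Ge, Y. Ren, X. Wang and M. Zhou, Understanding deflation process in over-parametrized tensor decomposition, arXiv:2106.06573.

[10] G. Ben Arous, C. Gerbelot and V. Piccolo, Permutation recovery of spikes in noisy high-dimensional tensor estimation, arXiv:2412.14650.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, 1968.

[13] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, *Probab. Theory Related Fields* 78 (1988), 509–521.
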